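# Combining specialists drawn from an unbounded pool

Claude

*Autonomous unpublished manuscript*

**Abstract.** A specialist is a predictor that may abstain. The known log-loss bounds for combining specialists grow with the size of the pool or with the length of the sequence. We ask what can be guaranteed in terms of $n$, the largest number of specialists that predict at once. Let $\mathbf v$ be any nonnegative weighting that gives total weight at least one to the specialists predicting on each trial. We give an algorithm whose loss exceeds the $\mathbf v$-weighted loss of the specialists by $O(\sum_i\ln(1+nv_i))$, however large the pool and however long the sequence. In terms of the total weight and support size of $\mathbf v$, this is optimal up to a constant factor. A unit of weight costs $\ln n$ when $\mathbf v$ is zero-one, and $\Theta(n)$ in general. A construction from Reed–Muller codes shows that the cost is not polylogarithmic in $n$ even if every trial receives weight exactly one. We also give a polynomial-time algorithm with a weaker bound that is independent of the pool and the horizon.

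## 1 Introduction

Freund, Schapire, Singer and Warmuth [9] showed how to predict online with the help of *specialists*, which are awake on some trials and asleep on the others. Their main example is text categorization, with a specialist for each word or phrase. The pool of phrases is vast and keeps growing, while any one document wakes few of them. The running time of their algorithm **SBayes** depends only on the number awake. Its loss bound depends on the size $N$ of the whole pool.

An earlier algorithm of Blum [3] has no such dependence. Suppose that at most $n$ specialists are awake at a time, and that among them there is always one of $r$ fixed specialists that never err. Then his algorithm makes $O(r\log n)$ mistakes. This is a bound in the infinite attribute model [4]. A footnote in [9] observes that the two kinds of result are for this reason incomparable.

Later work on specialists has kept the dependence on the pool [6, 12], as do the bounds currently used in multi-group learning [15]. The closest work to ours is that of Mourtada and Maillard [13], who let the pool grow without limit. Competing with a predictor then costs the logarithm of its arrival time. The general conversion of mistake bounds to noisy data [2] likewise pays the logarithm of the length $T$ of the sequence.

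In this paper we ask whether the guarantees of [9] survive when $N$ and $T$ are unlimited and only $n$ is bounded. We have not found this question treated before. The obvious guess is that $\ln N$ can be replaced by $\ln n$, as it can for mistake bounds. We show that $N$ and $T$ can be removed, and that the guess is false.

In the first part of the paper we give algorithms. We compare against a weighting of the specialists that puts weight at least one on every awake set. If its total weight is $k$, then the additional loss of **SBayes** is at most $k\ln N$. If it involves $r$ specialists, then the additional loss of our main algorithm is

$$O\big(r\ln(1+nk/r)\big).$$

For weights of at most one this is $O(r\ln n)$, which is Blum's bound without the assumption of infallibility. It is also $O(nk)$, however large $r$ is. The main algorithm is not efficient. We give a second one that runs in polynomial time and has additional loss $O(nk(1+\ln r))$.

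In the second part we give lower bounds. The displayed bound is optimal up to a constant factor. Next we consider weightings that give every awake set weight exactly one, as in all the applications of [9]. Even these can force an additional loss of $k\,2^{\Omega(\sqrt{\log n})}$. Finally, we show that two stronger comparisons considered in [9] admit no bound independent of the pool, even for $n=2$.

## 2 The framework

The pool of specialists is a countable set. On each trial $t=1,\ldots,T$:

1. The adversary names a nonempty set $E_t$ of at most $n$ awake specialists, and a prediction $x_{t,i}\in[0,1]$ for each $i\in E_t$.
2. The algorithm predicts $\hat y_t\in[0,1]$.
3. The adversary reveals an outcome $y_t\in\{0,1\}$.

Unless we say otherwise, the loss is the log loss: $\mathrm L(\hat y,1)=-\ln\hat y$ and $\mathrm L(\hat y,0)=-\ln(1-\hat y)$. We write $L_A$ for the total loss of the algorithm, and $L_i$ for the total loss of specialist $i$ on the trials where it is awake. We write $v(E)=\sum_{i\in E}v_i$ and take $0\cdot\infty=0$. The algorithm knows $n$ and no other parameter.

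Theorem 1 of [9] states that **SBayes** with prior $\mathbf p$ satisfies, for every distribution $\mathbf u$ on the pool,

$$\sum_{t}u(E_t)\,\mathrm L(\hat y_t,y_t)\le\sum_iu_iL_i+\mathbf{RE}(\mathbf u\|\mathbf p),\tag{1}$$

where $\mathbf{RE}$ is relative entropy. The pool may be countably infinite. To bound $L_A$ by means of (1), we need $u(E_t)\ge U>0$ for all $t$. It is convenient to pass to $\mathbf v=\mathbf u/U$.

A *cover* is a finitely supported vector $\mathbf v\ge0$ with $v(E_t)\ge1$ for all $t$. Its *weight* is $k=\sum_iv_i$, which corresponds to $1/U$. Its *size* $r$ is the number of its nonzero entries. A cover is *exact* if $v(E_t)=1$ for all $t$. An exact zero-one cover is a *partition*: its $k$ members take turns being awake.

With a uniform prior on $N$ specialists, (1) gives, for every cover,

$$L_A\le\sum_iv_iL_i+k\ln N.\tag{2}$$

We call $L_A-\sum_iv_iL_i$ the *additional loss* relative to $\mathbf v$. Blum's setting is that of a zero-one cover with no loss. For an exact cover, $\sum_iv_iL_i$ is the expected loss of following a random awake specialist drawn according to $\mathbf v$. This is the comparison in Equation (5) of [9].

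We use one standard tool. A *random expert* $\xi$ makes its prediction $\xi_t$ from the awake sets, the specialists' predictions and its own random choices. Let $L_t(\xi)$ be its loss on the first $t$ trials. The Bayes algorithm for $\xi$ is the deterministic rule

$$\hat y_t=\frac{\mathbb E[\xi_t\,e^{-L_{t-1}(\xi)}]}{\mathbb E[e^{-L_{t-1}(\xi)}]}.$$

Its losses telescope to $L_A=-\ln\mathbb E\,e^{-L_T(\xi)}$. By Jensen's inequality, for every event $G$ of positive probability,

$$L_A\le\mathbb E[L_T(\xi)\mid G]+\ln\frac1{\Pr[G]}.\tag{3}$$

The sequence of trials is fixed in this inequality, so $G$ may depend on all of it.

## 3 Design and analysis of the algorithms

We begin with a case in which it is enough to guess which specialists are relevant. We then treat general covers, whose weights must be guessed as well.

### 3.1 Partitions and infallible specialists

Naming a relevant specialist within the pool costs $\ln N$, and naming it within $E_t$ costs only $\ln n$. The difficulty is to avoid paying $\ln T$ to say *when* a name is needed. The covering condition supplies this information: a name is needed whenever all the specialists named so far are asleep.

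The random expert in Figure 1 acts on this observation. Its rule is the familiar branching step for hitting sets [7], in the randomized form used by Pitt [14].

> **Random expert Pick**
>
> Start with an empty list $S$. **Do for** $t=1,2,\ldots$
>
> 1. If no member of $S$ is awake, append a uniformly random member of $E_t$.
> 2. Predict as the first awake member of $S$.

*Figure 1: Guessing the relevant specialists.*

**Theorem 1** *For every cover $\mathbf v$, the Bayes algorithm for* **Pick** *satisfies*

$$L_A\le\sum_{i:\,v_i>0}L_i+\sum_i\ln\max\{1,nv_i\}.$$

**Proof:** Let $Z=\prod_{i\in S}nv_i$, which starts at one. An addition to $S$ multiplies $Z$ by a factor of conditional mean $n\,v(E_t)/|E_t|\ge1$. Hence $\mathbb EZ\ge1$ at the end.

Let $G$ be the event that the final list lies in the support of $\mathbf v$. Outside $G$ we have $Z=0$. No specialist is appended twice, so on $G$ we have $Z\le\prod_i\max\{1,nv_i\}$. Thus $\Pr[G]$ is at least the reciprocal of this product. On $G$ the expert loses at most $\sum_{i:v_i>0}L_i$. Now apply (3). ∎

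For a partition the additional loss is at most $k\ln n$. For example, a pruning with $k$ terminal edges is a partition in the decision graph application of [9]. In a graph of depth $d$ it costs at most $k\ln(d+1)$, whatever the number of edges.

Theorem 1 also handles every cover whose members have no loss. It does not handle other fractional covers, because it charges $L_i$ where we want $v_iL_i$.

### 3.2 The general case

An expert that guesses the weights to accuracy $\epsilon$ can account for all but about $\epsilon$ of each awake set. Over a long sequence, the missing part can cause unbounded loss. Taking $\epsilon=1/T$ would bring back $\ln T$.

We instead split the unit of weight on each trial into layers of mass $1/2,1/4,\ldots$, and give each layer its own expert. Deep layers need accurate guesses, but their costs will be averaged with geometrically small coefficients. The use of all scales at once is borrowed from chaining (see [5] for the log loss). Here the layers are built so that their sum never exceeds $\mathbf v$, which leaves no approximation error.

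The expert is shown in Figure 2. The symbol $(\cdot)_+$ denotes the coordinatewise positive part.

> **Random expert Layers**
>
> Choose $J\ge1$ with probability $2^{-J}$. For each $j\ge1$, let $\delta_j=2^{-j-1}/n$, and let $\mathbf a^j$ be a table indexed by specialists, initially zero. The tables are filled independently of one another and of $J$.
>
> **Do for** $t=1,2,\ldots$
>
> 1. For each $j$, repeat the following while $a^j(E_t)<1-2^{-j}$ and some $i\in E_t$ has $a^j_i=0$. Choose such an $i$ uniformly, choose an integer $m\ge1$ with probability $1/(m(m+1))$, and set $a^j_i=m\delta_j$.
> 2. Let $\mathbf b^0_t$ be the zero vector on $E_t$. For $j=1,2,\ldots$, let $\mathbf w^j_t$ be the probability vector on $E_t$ proportional to $(\mathbf a^j-\mathbf b^{j-1}_t)_+$, or uniform if that vector vanishes on $E_t$. Set $\mathbf b^j_t=\mathbf b^{j-1}_t+2^{-j}\mathbf w^j_t$.
> 3. Predict $\mathbf w^J_t\cdot\mathbf x_t$.

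*Figure 2: Guessing the weights. Only the first $J$ tables affect the prediction.*

**Theorem 2** *For every cover $\mathbf v$, the Bayes algorithm for* **Layers** *satisfies*

$$L_A\le\sum_iv_iL_i+7\sum_i\ln(1+11nv_i).$$

**Proof:** Put $m_{ij}=\lfloor v_i/\delta_j\rfloor$. Call table $j$ *faithful* if every assignment to an entry $i$ during the $T$ trials uses $m=m_{ij}$. Define

$$\psi(0)=1,\qquad\psi(m)=m^2(m+1)\ \ (m\ge1),\qquad C_j=\sum_i\ln\psi(m_{ij}).$$

We first show that

$$\Pr[\text{table }j\text{ is faithful}]\ge e^{-C_j}.\tag{4}$$

Suppose that the table has been faithful so far and that $a^j(E_t)<1-2^{-j}$. We have

$$\sum_{i\in E_t}m_{ij}\delta_j\ge v(E_t)-n\delta_j\ge1-2^{-j-1}.$$

Subtracting the entries already filled and dividing by $\delta_j$ gives

$$\sum_{i\in E_t:\ a^j_i=0}m_{ij}>n.\tag{5}$$

Let $Z$ be the product of $\psi(m_{ij})$ over the filled entries while the table is faithful, and zero afterwards. Consider an empty awake entry $i$ with $m_{ij}\ge1$. The next assignment fills it correctly with probability at least $1/(n\,m_{ij}(m_{ij}+1))$, and then multiplies $Z$ by $\psi(m_{ij})$. By (5), the factor multiplying $Z$ has conditional mean at least one.

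There are at most $nT$ assignments, so $\mathbb EZ\ge1$ at the end. Since $Z\le e^{C_j}$, and $Z=0$ for an unfaithful table, we get (4).

Next suppose that tables $1,\ldots,j$ are faithful. We claim that on every trial

$$\mathbf b^j_t\le\mathbf v\quad\text{on }E_t.\tag{6}$$

By (5), the loop in step 1 cannot stop for lack of an empty entry while $a^j(E_t)<1-2^{-j}$. So it ends with $a^j(E_t)\ge1-2^{-j}$. The entries of $\mathbf b^{j-1}_t$ sum to $1-2^{1-j}$, and therefore those of $(\mathbf a^j-\mathbf b^{j-1}_t)_+$ sum to at least $2^{-j}$ on $E_t$. It follows that $2^{-j}\mathbf w^j_t\le(\mathbf a^j-\mathbf b^{j-1}_t)_+$, that is,

$$\mathbf b^j_t\le\max\{\mathbf a^j,\mathbf b^{j-1}_t\}.$$

A faithful table satisfies $\mathbf a^j\le\mathbf v$, so (6) follows by induction.

Let $Q$ be the law under which the tables are independent and each is conditioned to be faithful. Apply (3) to the event that $J=j$ and the first $j$ tables are faithful. By (4) and the convexity of the loss,

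$$L_A\le\mathbb E_Q\sum_t\sum_{i\in E_t}w^j_{t,i}\,\mathrm L(x_{t,i},y_t)+j\ln2+\sum_{l\le j}C_l.$$

Multiply by $2^{-j}$ and sum over $j$. By (6), under $Q$ we have $\sum_j2^{-j}w^j_{t,i}\le v_i$. Losses are nonnegative, so

$$L_A\le\sum_iv_iL_i+2\ln2+\sum_{j\ge1}2^{1-j}C_j.\tag{7}$$

It remains to bound the contribution of one specialist to the last sum. Put $x=nv_i>0$, so that $m_{ij}=\lfloor2^{j+1}x\rfloor$. Let $z$ be the first of the numbers $4x,8x,\ldots$ that is at least one. Since $\ln\psi(m)\le3\ln m+\ln2$ for $m\ge1$, the contribution is at most

$$\frac{4x}z\sum_{h\ge0}2^{-h}\big(3\ln z+(3h+1)\ln2\big)=\frac{4x}z(6\ln z+8\ln2)\le24x\,\frac{1+\ln z}z.$$

If $x\ge1/4$, then $z=4x$ and the bound equals $6\ln(4ex)\le6\ln(1+11x)$. If $x<1/4$, the bound is at most $24x$. This too is at most $6\ln(1+11x)$, by concavity and $\ln(15/4)>1$.

Finally, $\sum_i\ln(1+11nv_i)\ge\ln12>2\ln2$, which absorbs the constant in (7). ∎

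By concavity, a cover of weight $k$ and size $r$ has additional loss at most

$$7r\ln(1+11nk/r)\le77nk.\tag{8}$$

### 3.3 A polynomial-time algorithm

The algorithm of Theorem 2 averages over all the choices of its expert, and we do not know how to do this efficiently. We now describe an algorithm that runs **SBayes** itself on a filtered pool.

The filter is an online version of the sunflower kernel for hitting sets [7]. If many earlier awake sets are disjoint outside $E_t$, then one of them has little weight outside $E_t$. In that case $E_t$ is nearly covered by specialists that have already been admitted. Figure 3 applies this test at several levels of accuracy.

> **Algorithm Sieve**
>
> For $j\ge0$, let $h_j=2^{2^j}$ and keep a list $\mathcal K_j$ of awake sets, initially empty. Let $S_j$ be the union of the sets in $\mathcal K_j$. When $i$ enters $S_j$, create a copy $(i,j)$ with prior weight $p_j=2^{-j-1}/(n(eh_j)^n)$.
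>
> **Do for** $t=1,2,\ldots$
>
> 1. For each $j$, leave $\mathcal K_j$ alone if one of its sets is contained in $E_t$. Otherwise choose greedily a maximal family of sets $F\in\mathcal K_j$ whose parts $F\setminus E_t$ are pairwise disjoint. Append $E_t$ if this family has fewer than $h_j$ members.
> 2. For each $i\in E_t$, wake the copy $(i,j)$ with the least $j$, if $i$ has a copy. It predicts $x_{t,i}$.
> 3. Predict and update as **SBayes** does on the awake copies.

*Figure 3: SBayes on a filtered pool.*

At trial $t$, all levels with $h_j\ge t$ have the same list, and only the lowest of them matters. A trial therefore takes $O(nt\log\log(t+3))$ arithmetic and table operations.

We use the skew form of Bollobás's theorem, proved by Frankl [8]. Suppose that sets $A_1,\ldots,A_M$ of size at most $a$ and $B_1,\ldots,B_M$ of size at most $b$ satisfy $A_s\cap B_s=\emptyset$ for all $s$, and $A_s\cap B_{s'}\ne\emptyset$ for $s<s'$. Then $M\le\binom{a+b}a$.

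**Theorem 3** *Let $\mathbf v$ be a cover of weight $k$ and size $r$, and let $H\le\ln r$ be the entropy of the distribution $\mathbf v/k$. Then* **Sieve** *satisfies*

$$L_A\le\sum_iv_iL_i+24nk(1+3H).$$

**Proof:** When $E_t$ is appended to $\mathcal K_j$, let $B$ be the union of the chosen parts. Then $|B|\le n(h_j-1)$, and $B$ is disjoint from $E_t$. By maximality, $B$ meets every set already on the list. Frankl's theorem gives

$$|\mathcal K_j|\le\binom{nh_j}n\le(eh_j)^n.$$

So we may reserve $\lfloor n(eh_j)^n\rfloor$ places of weight $p_j$ in advance, each asleep until it is given to a copy. These weights sum to at most one over all levels. By (1), on the trials where $(i,j)$ is awake, the algorithm loses at most $\ln(1/p_j)\le3n2^j$ more than that copy.

After step 1 we have

$$v(E_t\cap S_j)\ge1-k/h_j.\tag{9}$$

Indeed, if $E_t$ now contains a listed set, the left side is at least one. This always happens when $h_j\ge t$. Otherwise, $h_j$ listed sets have disjoint parts outside $E_t$. One of them, $F$, has $v(F\setminus E_t)\le k/h_j$, and (9) follows from $v(F)\ge1$.

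Give the copy $(i,j)$ the coefficient $c_{ij}=\min\{v_i,k/h_{j-1}\}$, where $h_{-1}=1$. We claim that the coefficients of the awake copies sum to at least one.

If every awake copy has $c_{ij}=v_i$, the claim follows by considering a level with $h_j\ge t$. Otherwise take an awake copy with $c_{ij}<v_i$ and with $j$ as small as possible. Then $j\ge1$ and $c_{ij}=k/h_{j-1}$. The members of $E_t\cap S_{j-1}$ have their awake copies at lower levels, with full coefficients. By (9), these contribute at least $1-k/h_{j-1}$, which proves the claim.

Multiply the bound for each copy by $c_{ij}$ and add. Each specialist has at most one awake copy at a time, and $c_{ij}\le v_i$. Hence

$$L_A\le\sum_iv_iL_i+3n\sum_i\sum_{j\ge0}2^jc_{ij}.$$

Fix $i$ with $v_i>0$, and let $g\ge0$ be least with $h_g\ge k/v_i$. The terms with $j\le g$ sum to at most $2^{g+1}v_i$. For $j>g$ use the bound $2^jk/h_{j-1}$. The first of these bounds is at most $2^{g+1}v_i$, the second is no larger, and each later one is at most half its predecessor. Thus

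$$\sum_j2^jc_{ij}\le8\cdot2^gv_i\le8v_i\big(1+3\ln(k/v_i)\big),$$

where we used $2^g\le\max\{1,2\log_2(k/v_i)\}$. Summing over $i$ gives the theorem. ∎

### 3.4 Square loss

For the square loss, $e^{-\mathrm L(\hat y,y)/2}$ is concave in $\hat y\in[0,1]$ [11]. If we weight by $e^{-L/2}$ in place of $e^{-L}$, then (3) holds with its last term doubled. The same is true of (1), by the general transformation of [9]. Beyond these two inequalities, our proofs use only that the loss is convex and nonnegative. Theorems 1–3 therefore hold for the square loss with their additive terms doubled.

## 4 Lower bounds

Our main lower bounds come from a single game. A *search system* of length $M$ consists of sets $F_1,\ldots,F_M$ of size at most $n$, marked specialists $\sigma_s\in F_s$, and vectors $\mathbf v^1,\ldots,\mathbf v^M$, each of which covers all the sets. We require that $\mathbf v^s$ vanish on $F_s\setminus\{\sigma_s\}$ and on $\sigma_{s'}$ for every $s'\ne s$.

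We use $K$ copies of such a system on disjoint pools. Each $\theta\in\{1,\ldots,M\}^K$ selects one vector from each copy. Their sum $\mathbf v^\theta$ covers all $KM$ sets.

**Lemma 4** *Given a search system, any algorithm can be forced, in $KM$ trials, to suffer log loss at least $K\ln M$ while some $\mathbf v^\theta$ has no loss. If the covers in the system are exact, then any algorithm can also be forced to suffer additional square loss at least $\frac16K\ln M$ relative to some $\mathbf v^\theta$.*

**Proof:** Present each set once. Its marked specialist predicts 1 and the others predict 0. Given $\theta$, let the outcome be 1 exactly on the sets selected by $\theta$. Every specialist in the support of $\mathbf v^\theta$ is then always right. The $M^K$ outcome sequences are distinct, and the probabilities that the algorithm assigns to them sum to at most one. One of them therefore has log loss at least $K\ln M$.

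For the square loss, present each set many times, with predictions $3/4$ and $1/4$ in place of 1 and 0. Draw $\theta$ uniformly. Draw the outcomes independently, with mean $\pi_t=3/4$ on the selected sets and $\pi_t=1/4$ on the others. Every awake specialist in the support of $\mathbf v^\theta$ predicts $\pi_t$. By exactness, the expected additional loss is $\sum_t\mathbb E(\hat y_t-\pi_t)^2$.

This is smallest when $\hat y_t$ is the posterior mean $\mu_t\in[1/4,3/4]$. The relative entropy between coins of means $\pi$ and $\mu$ is at most $(\pi-\mu)^2/(\mu(1-\mu))$. By the chain rule, the expected additional loss is therefore at least $3/16$ times the mutual information between $\theta$ and the outcomes. This information tends to $K\ln M$ as the number of repetitions grows. ∎

Take $F_s=\{1,\ldots,n\}$ and $\sigma_s=s$ for $s=1,\ldots,n$, and let $\mathbf v^s$ be the $s$-th unit vector. With $K=k$, the lemma shows that the bound $k\ln n$ for partitions is exactly optimal.

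### 4.1 General covers

For fractional covers, an error-correcting code gives a search system of constant weight and exponential length.

**Theorem 5** *Let $n\ge2$ and $r\ge k\ge5$ be integers. For every algorithm there is a sequence, and a cover of weight at most $k$ and size at most $r$ with no loss, such that*

$$L_A\ge\frac r{480}\ln\Big(1+\frac{nk}r\Big).$$

**Proof:** Let $K=\lfloor k/5\rfloor$, $b=\min\{n-1,\lfloor r/K\rfloor-1\}$ and $q=1+\lfloor(n-1)/b\rfloor$.

Choose a maximal set of words in $\{1,\ldots,q\}^b$ with pairwise Hamming distance at least $b/4$. A ball of radius $b/4$ contains at most $(q-1)^{b/4}e^{0.563b}$ words. The number $M$ of codewords therefore satisfies

$$\ln M\ge b\big(\ln q-\tfrac14\ln(q-1)-0.563\big)\ge\tfrac b6\ln q.$$

Create a specialist $(z,c)$ for each position $z$ and symbol $c$, and a specialist $\sigma_s$ for each codeword $s$. Put

$$F_s=\{\sigma_s\}\cup\{(z,c):c\ne s_z\}.$$

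This set has $1+b(q-1)\le n$ members. Let $\mathbf v^s$ give weight 1 to $\sigma_s$ and weight $4/b$ to each $(z,s_z)$. The distance condition makes $\mathbf v^s$ a cover, so we have a search system.

Each $\mathbf v^\theta$ has weight $5K\le k$ and size $K(b+1)\le r$. Lemma 4 forces loss at least $\frac16Kb\ln q$.

If $b=n-1$, this is at least $nk\ln2/120$, which suffices because $r\ln(1+nk/r)\le nk$. Otherwise $Kb\ge r/2$ and $q-1\ge(n-1)/(2b)\ge nk/(40r)$. By concavity, $\ln q\ge\frac1{40}\ln(1+nk/r)$, and the theorem follows. ∎

Thus (8) is optimal up to a constant factor. For $r\ge nk$, the logarithm in (2) has to be replaced by a quantity of order $n$.

We can also locate the horizon at which the known bound stops being optimal. Giving prior weight $1/(nt(t+1))$ to each specialist first seen at trial $t$, in the manner of [13], yields additional loss $O(k\ln(nT))$. Mixing that algorithm with ours costs $\ln2$. In the other direction, we may keep at most $\lfloor T/K\rfloor$ codewords in the proof above. For the parameters of Theorem 5 and $T\ge nk^2$, the optimal additional loss on sequences of length at most $T$ is therefore

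$$\Theta\Big(\min\big\{k\ln(nT),\ r\ln(1+nk/r)\big\}\Big).$$

### 4.2 Exact covers

The covers just constructed are not exact, because the distances between codewords vary. One might hope that exactness restores the bound $k\ln n$ that holds for partitions. We show that it does not.

We repair the varying distances by adding specialists of small total weight. The tool is the local decoding of a polynomial along a random line, due to Beaver and Feigenbaum [1] (see also [10]).

**Theorem 6** *Let $k\ge3$. For every algorithm there is a sequence, and an exact cover of weight at most $k$, for which the additional loss is at least*

$$\lfloor k/3\rfloor\cdot2^{(1-o(1))\sqrt{(\log_2n)/2}},$$

*where $o(1)$ refers to $n\to\infty$. This holds for both the log loss and the square loss.*

**Proof:** Fix $m\ge1$, and let $\mathbb F$ be a field whose order $q$ is a power of two with $m2^m<q\le m2^{m+1}$. Our search system is indexed by the $M=q^{2^m}$ multilinear polynomials in $m$ variables over $\mathbb F$. Such a polynomial $f$ is determined by its values on $\{0,1\}^m$.

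Order the points of $\{0,1\}^m$, and let $f_{<b}$ be the list of values of $f$ at the points before $b$. For $d\in\mathbb F^m$, let $f_{b,d}(\lambda)=f(b+\lambda d)$. This is a univariate polynomial of degree at most $m$.

There are three kinds of specialists.

- There is a marked specialist $\sigma_f$ for each $f$.
- There is a *point* specialist $(z,c)$ for each $z\in\mathbb F^m$ and $c\in\mathbb F$.
- There is a *line* specialist $(b,\rho,d,P,h)$ for each $b\in\{0,1\}^m$, list $\rho$ of values at the points before $b$, direction $d\in\mathbb F^m$, univariate polynomial $P$ of degree at most $m$, and $h\in\{1,\ldots,m\}$.

The set $F_g$ contains $\sigma_g$ and the point specialists with $c\ne g(z)$. It also contains the line specialists for which

$$\rho=g_{<b},\qquad P(0)\ne g(b),\qquad P-g_{b,d}\text{ has at least }h\text{ distinct roots in }\mathbb F.$$

The list $\rho$ is determined by $b$ and $g$. Hence

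$$|F_g|\le1+q^m(q-1)+m2^mq^{2m+1}\le q^{2m+2}.$$

The vector $\mathbf v^f$ gives weight 1 to $\sigma_f$ and weight $q^{-m}$ to each $(z,f(z))$. For all $b$, $d$ and $h$, it gives weight $q^{-m}/(q-1)$ to $(b,f_{<b},d,f_{b,d},h)$. Its total weight is

$$2+\frac{m2^m}{q-1}\le3.$$

We check that $v^f(F_g)=1$. If $f=g$, the only member of $F_g$ with positive weight is $\sigma_f$.

If $f\ne g$, the point specialists contribute the fraction of $z\in\mathbb F^m$ with $f(z)\ne g(z)$. A line specialist of positive weight can belong to $F_g$ only if its $b$ is the first point of the cube at which $f$ and $g$ differ.

For this $b$ and any $d$, the polynomial $f_{b,d}-g_{b,d}$ does not vanish at 0. It therefore has at most $m$ roots, all nonzero, and the number of admissible $h$ equals the number of roots. So the line specialists contribute

$$\frac{\#\{(d,\lambda):\lambda\ne0,\ f(b+\lambda d)=g(b+\lambda d)\}}{q^m(q-1)}.$$

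For each $\lambda\ne0$, the map $d\mapsto b+\lambda d$ is a bijection of $\mathbb F^m$. This contribution is thus the fraction of $z$ with $f(z)=g(z)$, and the two contributions add up to one.

We have a search system with exact covers of weight at most 3, and with $\ln M\ge2^m$. Take the largest $m$ for which

$$(2m+2)(m+1+\log_2m)\le\log_2n.$$

Then $q^{2m+2}\le n$ and $m=(1-o(1))\sqrt{(\log_2n)/2}$. Apply Lemma 4 with $K=\lfloor k/3\rfloor$. ∎

For exact covers, the cost of a unit of weight thus lies between $2^{\Omega(\sqrt{\log n})}$ and $O(n)$. We have not closed this gap.

### 4.3 Stronger comparisons

When $u(E_t)$ varies with $t$, two comparisons in [9] are more demanding than (2). One is the weighted comparison (1). The other compares $L_A$ with the renormalized average loss

$$\sum_t\frac{\sum_{i\in E_t}u_i\,\mathrm L(x_{t,i},y_t)}{u(E_t)}.$$

In both, an arbitrarily small variation brings back the size of the pool.

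**Theorem 7** *Let $n=2$, $0<\epsilon<1$ and $M\ge2$. For either comparison, any algorithm can be forced, with a pool of $M+1$ specialists, to exceed the comparison loss by at least $\frac\epsilon2\ln M-1$. The distribution $\mathbf u$ has at most two nonzero entries and satisfies $u(E_t)\ge1-\epsilon$ for all $t$.*

**Proof:** There are $M$ trials, with $E_t=\{0,t\}$. Specialist 0 predicts $1/M$ and specialist $t$ predicts 1. Let sequence $s$ have outcome 1 only at trial $s$. Pair it with the distribution that gives $1-\epsilon$ to specialist 0 and $\epsilon$ to specialist $s$.

The probabilities that the algorithm assigns to these sequences sum to at most one, so the average of $L_A$ over $s$ is at least $\ln M$. The renormalized average loss is at most $(1-\epsilon)\ln M+1$. This settles the second comparison.

For the first, let $\hat y_1,\ldots,\hat y_M$ be the predictions on the all-zero sequence. If they sum to more than $\sqrt M$, use that sequence and put all the weight on specialist 0, whose loss is at most 2. The excess is at least $\sqrt M-2\ge\frac12\ln M-1$.

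Otherwise, the average of $\ln(1/\hat y_s)$ over $s$ is at least $\frac12\ln M$. On sequence $s$ the excess is

$$(1-\epsilon)(L_A-L_0)+\epsilon\ln(1/\hat y_s),$$

and $L_0\le\ln M+1$. Averaging over $s$ gives the theorem. ∎

## References

[1] Donald Beaver and Joan Feigenbaum. Hiding instances in multioracle queries. In *Symposium on Theoretical Aspects of Computer Science*, 1990.

[2] Shai Ben-David, Dávid Pál, and Shai Shalev-Shwartz. Agnostic online learning. In *Conference on Learning Theory*, 2009.

[3] Avrim Blum. Empirical support for Winnow and Weighted-Majority algorithms: results on a calendar scheduling domain. *Machine Learning*, 26:5–23, 1997.

[4] Avrim Blum, Lisa Hellerstein, and Nick Littlestone. Learning in the presence of finitely or infinitely many irrelevant attributes. *Journal of Computer and System Sciences*, 50:32–40, 1995.

[5] Nicolò Cesa-Bianchi and Gábor Lugosi. Worst-case bounds for the logarithmic loss of predictors. *Machine Learning*, 43:247–264, 2001.

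[6] Alexey Chernov and Vladimir Vovk. Prediction with expert evaluators' advice. In *Algorithmic Learning Theory*, 2009.

[7] Jörg Flum and Martin Grohe. *Parameterized Complexity Theory*. Springer, 2006.

[8] Peter Frankl. An extremal problem for two families of sets. *European Journal of Combinatorics*, 3:125–127, 1982.

[9] Yoav Freund, Robert E. Schapire, Yoram Singer, and Manfred K. Warmuth. Using and combining predictors that specialize. In *ACM Symposium on the Theory of Computing*, 1997.

[10] Jonathan Katz and Luca Trevisan. On the efficiency of local decoding procedures for error-correcting codes. In *ACM Symposium on the Theory of Computing*, 2000.

[11] Jyrki Kivinen and Manfred K. Warmuth. Averaging expert predictions. In *European Conference on Computational Learning Theory*, 1999.

[12] Haipeng Luo and Robert E. Schapire. Achieving all with no parameters: AdaNormalHedge. In *Conference on Learning Theory*, 2015.

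[13] Jaouad Mourtada and Odalric-Ambrym Maillard. Efficient tracking of a growing number of experts. In *Algorithmic Learning Theory*, 2017.

[14] Leonard Pitt. A simple probabilistic approximation algorithm for vertex cover. Technical report, Yale University, 1985.

[15] Hanqi Sun, Evgenii Chzhen, Luca Ganassali, and Gilles Stoltz. A general condition for fast rates in multi-group learning. arXiv:2610.26198, 2026.
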